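# The Exact Trade-off Between Any-Time Regret and State Norm in the Control of Unknown Linear Quadratic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the state of an unknown linear quadratic system can be kept at a given regret rate. For every stabilizable plant with standard Gaussian noise and every $\alpha\in[1/2,1)$, the smallest peak state norm compatible with regret $t^{\alpha+o(1)}$ is $(\Gamma(\alpha)+o(1))\sqrt{2\log t}$, where $\Gamma(\alpha)$ is the value of a deterministic game. The lower bound holds even for controllers that know the plant and the horizon. It is attained by an any-time, polynomial-time algorithm whose only information about the system matrices is a stabilizing gain. At $\alpha=1/2$, and up to start-up terms, the same algorithm has regret $O(\sqrt{nm^2\|P_*\|^3t\log(t/\delta)})$ and state norm $O(\sqrt{n\|P_*\|\log(t/\delta)})$ at all times, where $P_*$ solves the Riccati equation. This lowers the two exponents of $\|P_*\|$ obtained by Abbaszadeh Chekan and Langbort from $(6,5/2)$ to $(3/2,1/2)$.

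## 1 Introduction

The Linear Quadratic Regulator (LQR) is the basic model for studying control while learning. Its state obeys
$$x_{t+1}=A_*x_t+B_*u_t+\omega_{t+1},\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m,\tag{1}$$
and round $t$ costs $c(x_t,u_t)=x_t^\top Qx_t+u_t^\top Ru_t$. If $\Theta_*=(A_*,B_*)$ is known, the least average cost $J_*$ is attained by a feedback $u=K_*x$, computed from the solution $P_*$ of the Discrete Algebraic Riccati Equation (DARE).

When $\Theta_*$ is unknown, we judge a controller by its *regret* and its *peak*,
$$\mathcal R(t)=\sum_{j=1}^t\big(c(x_j,u_j)-J_*\big),\qquad \mathcal X(t)=\max_{j\le t+1}\|x_j\|.\tag{2}$$
This paper asks which pairs of guarantees on these two quantities can hold together.

### 1.1 Contributions and Informal Statements of Results

Write $p=\|P_*\|$ and $d=n+m$. Abbaszadeh Chekan and Langbort (2024) give efficient any-time algorithms that bound both quantities with high probability and need no prior bound on $p$. Their main theorem gives regret $O(\sqrt{n^2d^3p^{12}\,t\log^4(t/\delta)})$, with a state bound proportional to $p^{5/2}$. Another tuning lowers the state bound to $p^{3/2}$ and raises the regret to order $p^8\sqrt t$.

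They interpret this as a trade-off between regret and state amplification. Since both results are upper bounds, it remained open whether the problem itself has such a trade-off, and what form it takes.

#### 1.1.1 Contributions

(i) We prove that a trade-off exists and determine it exactly for every plant. (ii) We show that it lies in the leading constant of the peak, and that the two exponents of $p$ can be lowered together. (iii) We show that a learner with $\tilde O(\sqrt t)$ regret can have a strictly smaller peak than the optimal controller $K_*$.

#### 1.1.2 Informal statements of the main results

**(1) The exact trade-off.** Regret at most $t^{\alpha+o(1)}$ forces $\mathcal X(t)\ge(\Gamma(\alpha)-o(1))\sqrt{2\log t}$ almost surely. Our algorithm has regret $\tilde O(t^\alpha)$ and meets this bound (Theorems 3–5). Thus knowing the plant does not improve the trade-off.

**(2) Finite-time guarantees.** At $\alpha=1/2$, with high probability and up to start-up terms,
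$$\mathcal R(t)\lesssim \sqrt{nm^2p^3\,t\log(t/\delta)},\qquad \|x_t\|\lesssim\sqrt{np\log(t/\delta)}\qquad\text{for all }t.$$

**(3) The size of the constant.** Let $\lambda$ be the largest eigenvalue of the stationary state covariance under $K_*$. The peak constant of $K_*$ is $\sqrt\lambda$, and $\sqrt{(1-\alpha)\lambda}\le\Gamma(\alpha)\le\sqrt\lambda$. For fully actuated plants with $\alpha\lambda>1$,
$$\Gamma(\alpha)=\sqrt\alpha+\sqrt{(1-\alpha)(\lambda-1)}<\sqrt\lambda .$$

### 1.2 Related Works

Regret of order $\sqrt T$ was first obtained through optimism by Abbasi-Yadkori and Szepesvári (2011). Efficient optimistic methods are due to Cohen et al. (2019), Abeille and Lazaric (2020) and Bartos et al. (2026). Certainty equivalence (CE) with input perturbation was analyzed by Mania et al. (2019), Simchowitz and Foster (2020), Wang and Janson (2021) and Jedra and Proutiere (2022). The order $\sqrt{nm^2T}$ cannot be improved in general (Simchowitz and Foster, 2020; Ziemann and Sandberg, 2022), which is why we consider $\alpha\ge1/2$.

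Work on safe learning fixes a constraint and compares with a constrained benchmark (Schiffer and Janson, 2025; Hutchinson et al., 2026). We keep the benchmark $J_*$ and ask for the tightest state envelope that a regret budget allows. For known systems, escape probabilities were connected to deterministic games by Dupuis and Kushner (1989) and Dupuis and McEneaney (1997), and energy-to-peak control was studied by Rotea (1993). Those problems have no regret budget. In our game, the budget determines when the controller may begin to react.

Section 2 sets up the problem and the game. Section 3 treats the basic learner, and Section 4 establishes the trade-off. Section 5 gives the warm-up, and Section 6 concludes. Proofs and further attributions are in the appendices.

## 2 Problem Statement and Preliminaries

**Notation.** We use $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_M^2=x^\top Mx$. The letter $C$ denotes universal constants that may change between occurrences. The algorithms use one sufficiently large universal constant $C_0$. Throughout, $\delta\in(0,1/3)$.

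### 2.1 Problem Statement

**Assumption 1.** The $\omega_t$ are independent $\mathcal N(0,\sigma^2I)$ vectors, and $\sigma$ is known.

**Assumption 2.** The matrices $Q,R\succeq\alpha_0I\succ0$ are known, and so is a gain $K_0$ for which $A_*+B_*K_0$ is stable.

By rescaling we take $\sigma=\alpha_0=1$. No bound on $\|\Theta_*\|$ or $\|P_*\|$ is assumed.

### 2.2 Preliminaries

**The optimal loop.** We drop the stars on $A,B,P,K$ and put
$$L=A+BK,\qquad \Psi=R+B^\top PB,\qquad \Sigma=\sum_{j\ge0}L^jL^{j\top},\qquad\lambda=\|\Sigma\|.$$
Completing the square in the DARE gives
$$c(x,u)+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-Kx\|_\Psi^2.\tag{3}$$
Since $Q,R\succeq I$, we have
$$I+K^\top K\preceq P,\quad \Psi\succeq I,\quad\|Bv\|_P\le\|v\|_\Psi,\quad \|Lx\|_P^2\le\|x\|_P^2-\|x\|^2\le(1-1/p)\|x\|_P^2.\tag{4}$$
Consequently $\|PL\|\le p$, $\|L^j\|^2\le p(1-1/p)^j$, and
$$\sum_{j\ge0}\|L^j\|\le2p^{3/2},\quad\sum_{j\ge0}\|L^jB\Psi^{-1/2}\|\le2p,\quad1\le\lambda\le p^2,\quad\operatorname{tr}\Sigma\le J_*=\operatorname{tr}P\le np.\tag{5}$$

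The *oracle trajectory* is defined by $x_1^*=0$ and $x^*_{t+1}=Lx_t^*+\omega_{t+1}$. Its peak is almost surely $(\sqrt\lambda+o(1))\sqrt{2\log t}$ (Appendix H).

**The peak game.** Fix $\alpha\in[1/2,1)$ and $N\ge1$. A *word* is a vector $w=(w_1,\dots,w_N)\in(\mathbb R^n)^N$ with $\|w\|\le1$. An *$\alpha$-strategy* $\pi$ assigns a move $\pi_j(w_{1:j})\in\mathbb R^m$ to each prefix with $1\le j<N$, subject to
$$\pi_j(w_{1:j})=0\quad\text{whenever}\quad\|w_{1:j}\|^2\le1-\alpha .$$
The trajectory $y_j=y_j(\pi,w)$ is given by $y_1=w_1$ and $y_{j+1}=Ly_j+B\pi_j(w_{1:j})+w_{j+1}$. The *payoff* of $\pi$ is $\sup_w\max_{j\le N}\|y_j\|$. Define
$$\Gamma_N(\alpha)=\inf_\pi\sup_w\max_{j\le N}\|y_j(\pi,w)\|,\qquad\Gamma(\alpha)=\lim_{N\to\infty}\Gamma_N(\alpha).\tag{6}$$
The limit exists because $\Gamma_N$ is nondecreasing in $N$ and the zero strategy has payoff at most $\sqrt\lambda$.

The game has a simple interpretation. A noise burst close to $\sqrt{2\log t}\,w$ occurs about $t^{1-\|w\|^2}$ times in $t$ rounds. Bursts with $\|w\|<1$ therefore occur, while those with $\|w\|^2<1-\alpha$ are too frequent to counteract with a budget of $t^\alpha$.

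Let $\mathcal W_N$ be the set of words with coordinates in $N^{-1}\mathbb Z$, so that $|\mathcal W_N|\le(2N+1)^{nN}$. Let $\Gamma_N^\circ(\alpha)$ be the value of the game restricted to $\mathcal W_N$. Computing it is a second-order cone program in the moves, and
$$\Gamma_N^\circ\le\Gamma_N\le\Gamma_N^\circ+2p^{3/2}\sqrt n/N.\tag{7}$$
The first inequality follows by restriction. For the second, apply a grid strategy to the word rounded toward zero. Rounding increases no prefix norm and changes each letter by at most $\sqrt n/N$, so (5) gives the bound.

## 3 Any-Time Regret Certainty Equivalence (ARCE) Algorithm

The algorithm starts from a given state $x_1$ and a given estimate $\Theta_0$ with
$$\|\Theta_0-\Theta_*\|\le\varepsilon_*:=(C_0d^2p^6)^{-1/2}.\tag{8}$$
Section 5 produces such an estimate without knowing $p$. For an estimate $\Theta_k=(\hat A_k,\hat B_k)$, let $\hat P_k,\hat K_k,\hat\Psi_k$ be the analogues of $P,K,\Psi$.

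Put $\bar p=2\|\hat P_0\|$, $\bar\Psi=\hat\Psi_0$ and $\ell(t)=\log\big(t(1+\|x_1\|)/\delta\big)$. Let $\tau_0$ be the least positive integer with $\tau_0\ge C_0d^3\bar p^5\ell(\tau_0)$. Divide time into consecutive epochs $I_0,I_1,\dots$ of lengths $\tau_k=2^k\tau_0$, and set
$$\theta_k=\ell(\tau_k)/\tau_k,\qquad s_k=\sqrt{n\bar p^3\theta_0}\,(\theta_k/\theta_0)^{1-\alpha}.\tag{9}$$

> **Algorithm 1 (ARCE).** Take $\alpha=1/2$. For $k=0,1,\dots$:
> 1. For $t\in I_k$, draw $g_t\sim\mathcal N(0,I_m)$ and play $u_t=\hat K_kx_t+\eta_t$, where $\eta_t=\sqrt{s_k}\,\bar\Psi^{-1/2}g_t$.
> 2. Let $\Theta_{k+1}$ be the least-squares fit of $x_{t+1}$ on $(x_t,u_t)$ over $t\in I_k$. Keep $\Theta_k$ if the fit is not unique or not stabilizable.

### 3.1 Stability Analysis of ARCE

**Theorem 1.** Under (8), with probability at least $1-\delta$, we have $x_t-x_t^*\to0$ and, for all $t\ge1$,
$$\|x_t\|\le\sqrt p\,e^{-(t-1)/(4p)}\|x_1\|+C\sqrt{J_*\log(t/\delta)}.\tag{10}$$

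Thus ARCE has the same peak constant $\sqrt\lambda$ as the optimal controller.

### 3.2 Regret Bound Analysis of ARCE

**Theorem 2.** On the event of Theorem 1, for all $t\ge1$,
$$\mathcal R(t)\le C\sqrt{nm^2p^3\,t\,\ell(t)}+C(\tau_0+p\|x_1\|^2).$$

The noise alone can produce both powers of $p$. Take $A=aI$, $B=0$ and $Q=I$, so that $p=\lambda=1/(1-a^2)$. Under every controller the peak is asymptotic to $\sqrt{2p\log t}$. The regret is at least $\sum_{j\le t}\|x_j\|^2-tnp$, which is asymptotically normal with variance $2(1+a^2)np^3t$.

## 4 ARCE$^+(\alpha)$ Algorithm: Attaining the Smallest Peak

To go below $\sqrt\lambda$, the controller must recognize a burst of noise without knowing when it began. We start a copy of a game strategy at every time step and average the moves of the running copies.

Let $r_k=\sqrt{2\log\tau_k}+k^{1/4}$. Let $N_k$ be the largest nonnegative integer $N\le k^{1/3}$ with $(2N+1)^{nN}\le\tau_k$.

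> **Algorithm 2 (ARCE$^+(\alpha)$).** Run Algorithm 1 with the chosen $\alpha$ in (9) and with $u_t=\hat K_kx_t+\eta_t+\nu_t$. If $N=N_k<\bar p^{3/2}$, set $\nu_t=0$ on $I_k$. Otherwise proceed as follows.
> 1. Consider the game on $\mathcal W_N$ with $(L,B)$ replaced by $(\hat A_k+\hat B_k\hat K_k,\hat B_k)$. Among $\alpha$-strategies whose moves satisfy $\|\pi_j\|_{\bar\Psi}\le N$, find $\pi^k$ with payoff within $1/N$ of the minimum.
> 2. Start a *copy* at every $i$ with $i,i+N\in I_k$. It builds a word $w^i$ from the residuals $\hat\omega_{t+1}=x_{t+1}-\hat A_kx_t-\hat B_ku_t$. The letter $w^i_j$ is $\hat\omega_{i+j}/r_k$ rounded toward zero to the grid. It is replaced by $0$ if it would raise the norm of the word above $1$. At time $i+j$, for $1\le j<N$, the copy proposes $\pi^k_j(w^i_{1:j})$.
> 3. Admit a copy at its first nonzero proposal, breaking ties by age, until $q_k=\lfloor s_k\tau_k/(16dr_k^2N^2)\rfloor$ copies have been admitted in this epoch.
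> 4. Let $\nu_t$ be $r_k/N$ times the sum of the current proposals of admitted copies.

Step 1 is a cone program with at most $\tau_k$ words, so the running time is polynomial in $n$, $m$ and $t$. For a fixed plant the program has size $t^{o(1)}$.

At most $N$ copies act at once, and each acts fewer than $N$ times. By Cauchy–Schwarz,
$$\sum_{t\in I_k}\|\nu_t\|_{\bar\Psi}^2\le r_k^2N^2q_k\le\frac{s_k\tau_k}{16d}.\tag{11}$$

### 4.1 Stability Analysis of ARCE$^+(\alpha)$

**Theorem 3.** Let $\alpha\in[1/2,1)$ and assume (8). With probability at least $1-\delta$, ARCE$^+(\alpha)$ satisfies (10) for all $t$, and
$$\limsup_{t\to\infty}\frac{\mathcal X(t)}{\sqrt{2\log t}}\le\Gamma(\alpha).$$

### 4.2 Regret Bound Analysis of ARCE$^+(\alpha)$

**Theorem 4.** On the event of Theorem 3, for all $t\ge1$,
$$\mathcal R(t)\le C\sqrt{nm^2p^3}\;t^\alpha\ell(t)^{1-\alpha}+C(\tau_0+p\|x_1\|^2).$$

In particular, ARCE$^+(1/2)$ keeps both finite-time bounds of Section 3.

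### 4.3 Optimality of the Trade-off

**Theorem 5.** Let $\alpha\in[1/2,1)$ and $0<\gamma<\Gamma(\alpha)$. There are $\kappa>0$ and $t_0$, depending only on $A,B,Q,R,\alpha,\gamma$, such that every causal controller satisfies
$$\mathbb P\Big(\mathcal R(t)\le t^{\alpha+\kappa}\ \text{ and }\ \mathcal X(t)\le\gamma\sqrt{2\log t}\Big)\le e^{-t^\kappa}\qquad\text{for all }t\ge t_0.$$
The controller may be randomized and may know $\Theta_*$ and $t$.

The Borel–Cantelli lemma, applied along a sequence $\gamma\uparrow\Gamma(\alpha)$, now gives the main conclusion.

**Corollary 6.** For every controller, $\liminf_t\mathcal X(t)/\sqrt{2\log t}\ge\Gamma(\alpha)$ almost surely on the event that $\mathcal R(t)\le t^{\alpha+o(1)}$. Under (8), with probability at least $1-\delta$, ARCE$^+(\alpha)$ has regret $\tilde O(t^\alpha)$ and $\mathcal X(t)/\sqrt{2\log t}\to\Gamma(\alpha)$.

The next result evaluates the constant.

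**Proposition 7.** Put $\phi(\alpha)=\sqrt\lambda$ if $\alpha\lambda\le1$, and $\phi(\alpha)=\sqrt\alpha+\sqrt{(1-\alpha)(\lambda-1)}$ otherwise.

1. For every plant, $\sqrt{(1-\alpha)\lambda}\le\phi(\alpha)\le\Gamma(\alpha)\le\sqrt\lambda$.
2. If $\operatorname{range}A\subseteq\operatorname{range}B$, then $\Gamma(\alpha)=\phi(\alpha)$.
3. Suppose $B^\top q\ne0$ for every eigenvector $q$ of $\Sigma$ with eigenvalue $\lambda$. Then $\Gamma(\alpha)<\sqrt\lambda$ if and only if $\alpha\lambda>1$.

Under the condition in part 3, a learner with $\tilde O(\sqrt t)$ regret can beat the peak constant of $K_*$ exactly when $\lambda>2$. By part 1, the gain is never more than a factor $\sqrt2$.

## 5 Warm-up Phase

> **Algorithm 3 (Warm-up).** Starting from the zero state, play $u_t=K_0x_t+(1+\|K_0\|)g_t$. At $T=2,4,8,\dots$, let $Z$ have rows $(x_t^\top,g_t^\top)$ for $t\le T$, and put
> $$\varepsilon_T^2=\frac{8\big(4d\log(1+\|Z\|^2)+13n+8\log(4/\delta)\big)}{\lambda_{\min}(Z^\top Z)}.$$
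> Stop if the least-squares estimate is unique and stabilizable, and its DARE solution satisfies $\varepsilon_T^{-2}\ge C_0d^2(2\|\hat P\|)^6$. Output this estimate as $\Theta_0$.

Let $J_0$ be the average cost of this policy. The algorithm does not need to know it.

**Theorem 8.** With probability at least $1-\delta$, the warm-up stops within $Cd^3p^6\log(J_0/\delta)$ steps, its output satisfies (8), and $\|x_t\|^2\le CJ_0\log(t/\delta)$ while it runs. If it is followed by ARCE$^+(\alpha)$, then with probability at least $1-2\delta$ the whole run satisfies $\mathcal X(t)/\sqrt{2\log t}\to\Gamma(\alpha)$ and, for all $t$,
$$\mathcal R(t)\le C\sqrt{nm^2p^3}\;t^\alpha\log^{1-\alpha}\frac{tJ_0}\delta+CJ_0d^3p^6\log^2\frac{J_0}\delta .$$

## 6 Discussion and Conclusion

A small power of $\|P_*\|$ in the state bound need not be paid for in the regret. The conflict between the two objectives is between the regret exponent and the leading constant of the peak, and $\Gamma$ describes it exactly.

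The result has three limitations. The constant $\Gamma$ is specific to Gaussian noise. It is an asymptotic quantity, and Algorithm 2 activates $\nu_t$ very late, although the bounds (10) and Theorem 4 hold from the first step. Finally, for general underactuated plants we obtain $\Gamma$ as a limit of convex programs and not in closed form.

## Appendix A. Discussion of Related Works

The table omits logarithms and start-up terms. The first three regret bounds are as tabulated by Abbaszadeh Chekan and Langbort (2024), with the prior bound on $\operatorname{tr}P_*$ in the third set to $np$. ARSLO and ARSLO$^+$ are their algorithms. A dash marks an entry that we do not compare.

| Method | Regret$/\sqrt t$ | State norm | Any-time |
|---|---|---|---|
| Simchowitz and Foster | $m\sqrt n\,p^{11/2}$ | – | no |
| Jedra and Proutiere (expectation) | $m\sqrt n\,p^{21/4}$ | – | yes |
| Abeille and Lazaric | $n^2d\,p^{7/2}$ | – | no |
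| ARSLO | $nd^{3/2}p^8$ | $\sqrt n\,p^{3/2}$ | yes |
| ARSLO$^+$ | $nd^{3/2}p^6$ | $\sqrt n\,p^{5/2}$ | yes |
| ARCE$^+(1/2)$ | $m\sqrt n\,p^{3/2}$ | $\sqrt n\,p^{1/2}$, optimal limiting constant | yes |

Several ingredients come from earlier work.

- ARCE is the doubling-epoch CE scheme of Simchowitz and Foster (2020) with a different perturbation covariance. The split of the estimation error into fast and slow directions is also theirs.
- Data-driven termination of the warm-up appears in that paper and in Abbaszadeh Chekan and Langbort (2024). The warm-up input follows Cohen et al. (2019).
- Averaging staggered finite-horizon plans is the idea behind Averaging Fixed Horizon Control (Lin et al., 2012).
- Convexity of control design in terms of past disturbances is classical; see Goulart et al. (2006).

## Appendix B. Helpful Lemmas

**Lemma 9.** Let $z>0$.

(a) For a fixed matrix $F$ and a standard Gaussian vector $\xi$, we have $\|F\xi\|\le\|F\|_F+\|F\|\sqrt{2z}$ except with probability $e^{-z}$. Also $\big|\|F\xi\|^2-\|F\|_F^2\big|\le2\|F^\top F\|_F\sqrt z+2\|F\|^2z$ except with probability $2e^{-z}$.

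(b) The singular values of a $\tau\times q$ standard Gaussian matrix, $\tau\ge q$, lie within $\sqrt q+\sqrt{2z}$ of $\sqrt\tau$, except with probability $2e^{-z}$.

(c) Let $Y$ have predictable rows in $\mathbb R^q$, and let $\Xi$ have adapted, conditionally standard Gaussian rows in $\mathbb R^{q'}$. Except with probability $e^{-z}$, simultaneously for every number of rows,
$$S^2:=\|(I+Y^\top Y)^{-1/2}Y^\top\Xi\|^2\le4q\log(1+\|Y\|^2)+13q'+8z.$$

(d) If $q=q'$ in (c), then $\sigma_{\min}(Y+\Xi)^2\ge\sigma_{\min}(\Xi)^2-1-S^2$.

*Proof.* Part (a) follows from Lemma 1 of Laurent and Massart (2000). Part (b) is Theorem II.13 of Davidson and Szarek (2001).

For a fixed unit vector $y$, Theorem 1 of Abbasi-Yadkori et al. (2011) states that $\|(I+Y^\top Y)^{-1/2}Y^\top\Xi y\|^2\le\log\det(I+Y^\top Y)+2z$ for every number of rows, except with probability $e^{-z}$. A union bound over a $1/2$-net of size $5^{q'}$ gives (c).

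For (d), every unit $y$ satisfies
$$\|(Y+\Xi)y\|^2\ge\|\Xi y\|^2+\|Yy\|^2-2S\sqrt{1+\|Yy\|^2}\ge\|\Xi y\|^2-1-S^2.\qquad\blacksquare$$

**Lemma 10.** Let $(\hat A,\hat B)=(A+\Delta_A,B+\Delta_B)$ and $\Delta_L=\Delta_A+\Delta_BK$. Suppose that $a=\|\Delta_L\|$ and $b=\|\Delta_B\Psi^{-1/2}\|$ are at most $1/(100p)$. Then $(\hat A,\hat B)$ is stabilizable, $P/2\preceq\hat P\preceq2P$ and $\Psi/2\preceq\hat\Psi\preceq2\Psi$. Moreover, $D=\Psi^{1/2}(\hat K-K)$ satisfies, for all $x$,
$$\|Dx\|\le2\|\Psi^{-1/2}\Delta_B^\top PLx\|+\varrho\|x\|,\qquad\varrho=36\sqrt p\,(pa+p^2b^2).\tag{12}$$

*Proof.* Write $u=Kx+v$, $y=Ax+Bu$, $\hat y=\hat Ax+\hat Bu$ and $V=\|v\|_\Psi$. Both $\|y\|_P$ and $\|\hat y-y\|_P$ are at most $\sqrt p\|x\|+V$. The latter is also at most $\sqrt p(a\|x\|+bV)$. Hence
$$\big|\|\hat y\|_P^2-\|y\|_P^2\big|\le3pa\|x\|^2+3(pb+\sqrt pa)\|x\|V+3\sqrt p\,bV^2\le\epsilon\,c(x,u)+V^2/2,$$
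where $\epsilon=4pa+18p^2b^2\le1/20$. Here the middle term was bounded by $9(pb+\sqrt pa)^2\|x\|^2+V^2/4$.

For $v=0$, (3) gives $(1-\epsilon)c(x,Kx)+\|\hat y\|_P^2\le\|x\|_P^2$. So $K$ stabilizes the estimate, and summing along its trajectory gives $(1-\epsilon)\hat P\preceq P$. For every $v$, (3) gives $(1+\epsilon)c(x,u)+\|\hat y\|_P^2\ge\|x\|_P^2$. Summing along the optimal trajectory of the estimate gives $P\preceq(1+\epsilon)\hat P$.

The quantity $(\|v\|_R^2+\|\hat Bv\|_P^2)^{1/2}$ differs from $V$ by at most $\sqrt p\,bV\le V/100$. Together with the bounds on $\hat P$, this gives the bounds on $\hat\Psi$.

Finally, $\hat\Psi(\hat K-K)=-RK-\hat B^\top\hat P(L+\Delta_L)$ and $RK=-B^\top PL$. Therefore
$$-\hat\Psi(\hat K-K)x=\Delta_B^\top PLx+\hat B^\top\hat P\xi,\qquad\xi=(I-\hat P^{-1}P)Lx+\Delta_Lx.$$
Since $\hat B^\top\hat P\hat B\preceq\hat\Psi$, we have $\|\hat\Psi^{-1}\hat B^\top\hat P\xi\|_{\hat\Psi}\le\|\xi\|_{\hat P}\le\sqrt{2p}\,(\epsilon+a)\|x\|$. Using $\Psi\preceq2\hat\Psi$ in both terms gives (12). ∎

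## Appendix C. Estimation Error

We treat ARCE as the case $\alpha=1/2$, $\nu\equiv0$. This appendix uses only two properties of $\nu_t$: it satisfies (11), and it is chosen before $g_t$ is drawn.

We fix a large universal constant $C_1$, and then a large $C_0\ge(100C_1)^4$. Within this appendix, $C$ depends on neither.

### C.1 Parameters and the good event

Let $a_k,b_k,D_k$ be the quantities of Lemma 10 for $\Theta_k$, and put $\ell_k=\ell(\tau_k)$. By (4) and (8), $a_0\le\sqrt p\,\varepsilon_*$ and $b_0\le\varepsilon_*$. Hence $p\le\bar p\le4p$ and $\Psi/2\preceq\bar\Psi\preceq2\Psi$. The minimality of $\tau_0$ and (9) give
$$\tfrac12\le C_0d^3\bar p^5\theta_0\le1,\quad\tfrac12\theta_k\le\theta_{k+1}\le\theta_k,\quad\sqrt{np^3\theta_k}\le s_k\le\frac1{\sqrt{C_0}\,dp},\quad s_{k+1}\ge\frac{s_k}{\sqrt2}.\tag{13}$$
In particular, $s_k\tau_k$ grows geometrically.

In epoch $k$, let $X,G,H,W$ be the matrices whose rows are $x_t$, $g_t$, $s_k^{-1/2}\bar\Psi^{1/2}\nu_t$ and $\omega_{t+1}$, for $t\in I_k$. Put $Z=G+H$. By (11), $\|H\|\le\frac14\sqrt{\tau_k/d}$. Also put $\mu_t=Ax_t+Bu_t$ and $M=PL\Sigma^{1/2}$, so that $\|M\|_F^2\le np^3$.

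Let $\mathcal E$ be the event that the following hold for every $k$, with $z=2\ell_k$.

- **(E1)** $\sum_{t\in I_k}x_t^*x_t^{*\top}\preceq16\tau_k\Sigma$.
- **(E2)** The singular values of $G$, of $W$, and of $W$ without its last row lie in $[0.9\sqrt{\tau_k},1.1\sqrt{\tau_k}]$.
- **(E3)** The bound of Lemma 9(c) holds for the pairs $(X,G)$, $(X,W)$, $(Z,W)$ and $((\mu_t)_{t\in I_k},W)$. It also holds for each column of $Z$ paired with $Wy$, for each $y$ in a fixed basis of left singular vectors of $M$.
- **(E4)** The same bound holds for the scalar martingale $\sum_{j\le t}\omega_{j+1}^\top P\mu_j$, with predictable weights $\|P\mu_j\|$. Moreover $\sum_{j\le t}(\|\omega_{j+1}\|_P^2-J_*)\le Cp\sqrt{n\tau_k\ell_k}$ for $t\in I_k$.
- **(E5)** $\|x_t^*\|^2\le CJ_*\log(t/\delta)$ and $\|g_t\|^2\le Cm\log(t/\delta)$ for $t\in I_k$.

For (E1), fix a unit vector $y$. The sequence $(y^\top\Sigma^{-1/2}x_t^*)_{t\in I_k}$ is the image of the noise under a matrix $F$ with $\|F\|_F^2\le\tau_k$ and $\|F\|\le2p^{3/2}$. Lemma 9(a) and a $1/2$-net give (E1) with failure probability $e^{-z}$, because $\tau_k\ge C_0d^3p^5\ell_k$.

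The other statements follow directly from Lemma 9. In epoch $k$, (E1)–(E4) fail with probability at most $2\tau_ke^{-z}\le2\delta/\tau_k$. Statement (E5) fails at time $t$ with probability at most $\delta/(4t^2)$. Thus $\mathbb P(\mathcal E)\ge1-\delta$.

### C.2 Induction over epochs

Put $\zeta_k^2=d\sqrt{\theta_k/(np^3)}$. By (13) and the choice of $C_0$,
$$C_1p\zeta_k\le\frac1{100p}\Big(\frac{\theta_k}{\theta_0}\Big)^{1/4},\qquad\frac{\theta_k}{\theta_0}\le(k+1)2^{-k}.\tag{14}$$
Write $\tilde x_t=x_t-x_t^*$ and $v_t=u_t-Kx_t$.

**Lemma 11.** On $\mathcal E$, for every $k$,
$$\max\{a_k,b_k,\|D_k\|\}\le C_1p\zeta_k,\qquad\|D_k\Sigma^{1/2}\|_F^2\le C_1^2ms_k.\tag{15}$$
Moreover, with $T=\max I_k$,
$$\sum_{t\le T}\|v_t\|_\Psi^2\le CC_1^2ms_k\tau_k+\|x_1\|^2,\qquad\sum_{t\le T+1}\|\tilde x_t\|_P^2\le Cp^2(\tau_k+\|x_1\|^2).\tag{16}$$

*Proof.* **Base case.** By (12), each of $a_0,b_0,\|D_0\|$ is at most $Cp^2\varepsilon_*=C/(\sqrt{C_0}\,dp)$. Hence $\|D_0\Sigma^{1/2}\|_F^2\le Cn/(C_0d^2p)$. By (13), $p\zeta_0\ge1/(CC_0^{1/4}dp)$ and $s_0\ge\sqrt n/(C\sqrt{C_0}\,d^{3/2}p)$. This proves (15) for $k=0$.

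**From (15) to (16).** Assume (15) up to index $k$. For $t\in I_j$ with $j\le k$, put $h_t=\|D_jx_t^*\|+\|\eta_t\|_\Psi+\|\nu_t\|_\Psi$. By (E1), (E2), (11) and (13),
$$\|h\|^2:=\sum_{t\le T}h_t^2\le CC_1^2ms_k\tau_k\le\tau_k.$$
We have $\tilde x_{t+1}=L\tilde x_t+Bv_t$ and $\|D_j\|\le1/(4p)$. So (4) gives
$$\|v_t\|_\Psi\le h_t+\frac{\|\tilde x_t\|_P}{4p},\qquad\|\tilde x_{t+1}\|_P\le\Big(1-\frac1{4p}\Big)\|\tilde x_t\|_P+h_t.$$
Young's convolution inequality yields $(\sum_{t\le T+1}\|\tilde x_t\|_P^2)^{1/2}\le2p\|x_1\|+4p\|h\|$. Both parts of (16) follow.

**Least squares.** We drop the index $k$ from $\tau,\ell,\theta,s,\zeta$. By (16), (E1) and (E2), all the logarithms in (E3) are at most $C\ell$. Lemma 9(d), applied to $X$ without its first row, gives $X^\top X\succeq\tau I/4$.

Let $\Pi$ be the orthogonal projection onto the columns of $X$. Then (E3) gives
$$\|\Pi G\|,\|\Pi W\|\le C\sqrt{d\ell},\qquad\|Z^\top W\|\le C\sqrt{d\tau\ell},\qquad\|Z^\top WM\|_F\le C\sqrt{m\tau\ell}\,\|M\|_F.$$
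The last bound follows by summing the $mn$ scalar bounds, weighted by the squared singular values of $M$.

Since $\|\Pi G\|+\|H\|\le\frac13\sqrt{\tau/d}$, we have $\|\Pi Z\|\le\frac13\sqrt{\tau/d}$ and $\sigma_{\min}((I-\Pi)Z)\ge\sqrt\tau/2$. In particular the fit is unique, and $\|Z^\top\Pi W\|\le C\sqrt{\tau\ell}$.

Let $(\Delta_A,\Delta_B)$ be the error of the fit. The regressors $(X,Z)$ are an invertible linear transformation of the original ones. In these coordinates the errors are $E_x=\Delta_A+\Delta_B\hat K_k$ and $E_z=\sqrt s\,\Delta_B\bar\Psi^{-1/2}$. The normal equations give
$$E_z^\top=\big(Z^\top(I-\Pi)Z\big)^{-1}Z^\top(I-\Pi)W,\qquad XE_x^\top=\Pi W-\Pi ZE_z^\top.$$
Hence $\|E_z\|,\|E_x\|\le C\sqrt{d\theta}$ and $\|E_z^\top M\|_F^2\le Cmnp^3\theta\le Cms^2$.

**The next gain.** Since $d\theta/s\le\zeta^2$ and $\sqrt{d\theta}\le p^{3/2}\zeta^2$, the fit satisfies
$$b\le C\zeta,\qquad a\le\|E_x\|+b\|D_k\|\le CC_1p^{3/2}\zeta^2\le C\zeta,\qquad\|\Psi^{-1/2}\Delta_B^\top M\|_F^2\le Cms.$$
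By (14), Lemma 10 applies, so the fit is accepted. Its remainder satisfies
$$\varrho\le CC_1p^3\zeta^2\le Cp\zeta,\qquad np\varrho^2\le CC_1^2d^2p^4\theta\le CC_1^2C_0^{-1/2}\sqrt{d/n}\;s\le Cms,$$
where we used (13) and $d\le2mn$.

Now (12) gives $\|D_{k+1}\|\le2pb+\varrho\le Cp\zeta_k$ and $\|D_{k+1}\Sigma^{1/2}\|_F^2\le Cms_k$. Since $\zeta_k\le2\zeta_{k+1}$ and $s_k\le2s_{k+1}$, (15) holds at $k+1$ when $C_1$ is large. ∎

From now on, $C$ may depend on the universal constants $C_0$ and $C_1$.

## Appendix D. Regret Bound Analysis

*Proof of Theorems 2 and 4.* For any controller, summing (3) gives
$$\mathcal R(t)=\|x_1\|_P^2-\|x_{t+1}\|_P^2+\sum_{j\le t}\|v_j\|_\Psi^2+2\sum_{j\le t}\omega_{j+1}^\top P\mu_j+\sum_{j\le t}\big(\|\omega_{j+1}\|_P^2-J_*\big).\tag{17}$$
Work on $\mathcal E$, and let $t\in I_k$. Since $\mu_j=Lx_j^*+\tilde x_{j+1}$, (E1) and (16) give $\sum_{j\le t}\|P\mu_j\|^2\le Cp^3(n\tau_k+\|x_1\|^2)$. By (E4), the last two sums in (17) contribute at most
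$$C\sqrt{np^3\tau_k\ell_k}+Cp\|x_1\|^2+Cp^2\ell_k\le Cs_k\tau_k+Cp\|x_1\|^2.$$
Together with (16), this gives $\mathcal R(t)\le Cms_k\tau_k+Cp\|x_1\|^2$.

For $k=0$, use $ms_0\le1$. For $k\ge1$, use $\tau_k\le2t$ and $s_k\le\sqrt{n\bar p^3}\,\theta_k^{1-\alpha}$. ∎

## Appendix E. Stability Analysis

We work on $\mathcal E$. Call an epoch *active* if $N_k\ge\bar p^{3/2}$. Since $N_k\to\infty$, all late epochs are active.

### E.1 The computed strategy

**Lemma 12.** In active epochs, the payoff of $\pi^k$ on $\mathcal W_{N_k}$ for the true pair $(L,B)$ is at most $C\sqrt\lambda$. As $k\to\infty$, it is at most $\Gamma(\alpha)+o(1)$.

*Proof.* Let $\hat L=\hat A_k+\hat B_k\hat K_k$. Then $\|\hat L-L\|\le a_k+(1+b_k)\|D_k\|$. By (14) and (15), both $\|\hat L-L\|$ and $b_k$ are at most $p^{-1}(\theta_k/\theta_0)^{1/4}$. Applying (5) to the estimated plant gives $\sum_j\|\hat L^j\|\le2(2p)^{3/2}$.

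Take any strategy with $\|\pi_j\|_{\bar\Psi}\le N$. By (5), its true trajectory satisfies $\|y_j\|\le4pN$. Its trajectory $\hat y$ in the estimated game satisfies
$$\hat y_{j+1}-y_{j+1}=\hat L(\hat y_j-y_j)+(\hat L-L)y_j+(\hat B_k-B)\pi_j.$$
Since $p^{3/2}\le N\le k^{1/3}$, the two payoffs differ by at most
$$Cp^{3/2}N(\theta_k/\theta_0)^{1/4}\le Ck^{2/3}\big((k+1)2^{-k}\big)^{1/4}.$$
This is bounded by a universal constant and tends to zero. Comparison with the zero strategy proves the first claim.

Next, any grid strategy with true payoff at most $\sqrt\lambda+1$ satisfies $\|B\pi_j\|\le(1+\|L\|)(\sqrt\lambda+1)$, as one sees by extending a prefix with zeros. Projecting its moves onto $(\ker B)^\perp$ leaves the payoff unchanged and bounds the moves independently of $N$. So for large $k$, the constraint $\|\pi_j\|_{\bar\Psi}\le N$ does not change the value $\Gamma_N^\circ\le\Gamma(\alpha)$. This proves the second claim. ∎

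### E.2 Proof of Theorem 1, and of (10) in Theorem 3

Let $e_1=0$ and $e_{t+1}=Le_t+B\nu_t$. An admitted copy $i$ contributes
$$\frac{r_k}{N}\big(y_j(\pi^k,w^i)-y_j(0,w^i)\big)$$
to $e_{i+j}$ for $1\le j\le N$. By Lemma 12, this has norm at most $C\sqrt\lambda\,r_k/N$. After the end time $i+N$, the contribution is multiplied by $L$ at each step.

Let $t\in I_k$. At most $N_k$ copies have $i<t\le i+N_k$, and together they contribute at most $C\sqrt\lambda\,r_k$.

Let $e_t^{\rm old}$ be the contribution of the copies that ended before $t$. End times are distinct, and $N\ge p^{3/2}$ in active epochs, so (5) gives $\|e_t^{\rm old}\|\le C\sqrt\lambda\,r_k$. Moreover $\|e_t^{\rm old}\|=o(r_k)$ as $t\to\infty$. Indeed, copies that ended before $t/2$ contribute an exponentially small amount, and the later ones have $N\to\infty$.

We have $e_t=0$ in epoch $0$, and $r_k^2\le C\log(2t)$ afterwards. With (E5), it follows that $\|x_t^*+e_t\|\le C\sqrt{J_*\log(t/\delta)}$.

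The remainder $f_t=x_t-x_t^*-e_t$ satisfies $f_1=x_1$ and
$$\|f_{t+1}\|_P\le\Big(1-\frac1{4p}\Big)\|f_t\|_P+\|D_k\|\,\|x_t^*+e_t\|+\|\eta_t\|_\Psi .$$
Here $4p\|D_k\|\le1$. Also $4p\|\eta_t\|_\Psi\le Cp\sqrt{ms_k\log(t/\delta)}\le C\sqrt{p\log(t/\delta)}$ by (13), and $p\le J_*$. Unrolling the recursion proves (10).

Since $\|D_k\|$ and $s_k$ decay geometrically in $k$, the forcing tends to zero. Therefore $f_t\to0$. For ARCE we have $e\equiv0$, so Theorem 1 follows. ∎

### E.3 Proof of the peak bound in Theorem 3

In epoch $k$, write $N=N_k$ and $\Omega_i=(\omega_{i+1},\dots,\omega_{i+N})$ for $\min I_k-N\le i<\max I_k$. There are at most $2\tau_k$ such indices, and at most $2N$ of them carry no copy of epoch $k$.

Fix $h\in\{1-\alpha,1\}$. Since $\sqrt{nN}=o(k^{1/4})$, Lemma 9(a) gives, for large $k$,
$$\mathbb P\big(\|\Omega_i\|>\sqrt h\,r_k-1\big)\le\exp\Big(-\frac h2\big(\sqrt{2\log\tau_k}+\tfrac12k^{1/4}\big)^2\Big)\le\tau_k^{-h}e^{-h\sqrt k/8}.$$
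By Markov's inequality and Borel–Cantelli, almost surely the following hold for all large $k$:

- (a) every $\|\Omega_i\|$ is at most $r_k-1$;
- (b) at most $\tau_k^\alpha/k^2$ of these norms exceed $\sqrt{1-\alpha}\,r_k-1$;
- (c) no index without a copy has $\|\Omega_i\|>\sqrt{1-\alpha}\,r_k-1$.

On $\mathcal E$ we have $\|\hat\omega_{t+1}-\omega_{t+1}\|\le a_k\|x_t\|+b_k\|v_t\|_\Psi$. The coefficients decay geometrically in $k$, while the norms grow at most polynomially in $k$. So for large $k$, the residual window of every copy is within distance $1$ of $\Omega_i$.

By (a), no letter is then replaced by zero, and
$$\|\omega_{i+j}-r_kw_j^i\|\le1+\sqrt n\,r_k/N.\tag{18}$$
By (b), at most $\tau_k^\alpha/k^2$ copies make a nonzero proposal. Since $q_k$ is at least a constant multiple of $\tau_k^\alpha/k^{5/3}$, all of them are admitted.

For an index without a copy, define $w^i$ by rounding $\Omega_i/r_k$ toward zero. Then (18) still holds, and by (c) the strategy $\pi^k$ vanishes along $w^i$.

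By linearity, for every $t\in I_k$,
$$x_t^*+e_t=\frac1N\sum_{i=t-N}^{t-1}\Big[r_k\,y_{t-i}(\pi^k,w^i)+\sum_{j=1}^{t-i}L^{t-i-j}(\omega_{i+j}-r_kw_j^i)+L^{t-i}x_i^*\Big]+e_t^{\rm old}.$$
By Lemma 12, the average of the first terms has norm at most $r_k(\Gamma(\alpha)+o(1))$. The averages of the second and third terms are $O(1+r_k/N)$, by (5), (18) and (E5).

Finally, $e_t^{\rm old}=o(r_k)$, $f_t\to0$, and $r_k/\sqrt{2\log t}\to1$ uniformly over $t\in I_k$. Thus $\limsup_t\|x_t\|/\sqrt{2\log t}\le\Gamma(\alpha)$, and the same holds for the running maximum. ∎

## Appendix F. Proof of Theorem 5

Put $\beta=1-\alpha$. By (7), we can fix $N$ and $\epsilon\in(0,1)$ such that
$$\gamma/\sqrt{1-\epsilon}+3p\epsilon<\Gamma_N^\circ(\alpha).\tag{19}$$
Let $\kappa=\beta\epsilon/4$ and $r=\sqrt{2(1-\epsilon)\log t}$. Let $\mathcal F_i$ be generated by the controller's random seed and the noise up to time $i$. All estimates below are uniform over controllers.

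Consider the $\lfloor t/N\rfloor$ blocks starting at $i=1,N+1,2N+1,\dots$. Call block $i$ *calm* if $\|x_i\|\le\epsilon r$. Define the events
$$U_i=\Big\{\max_{1\le j\le N}\|x_{i+j}\|>\gamma\sqrt{2\log t}\Big\},\qquad V_{i,j}=\{\|v_{i+j}\|_\Psi>1\},\qquad V_i=\bigcup_{j=0}^{N-1}V_{i,j}.$$

**Lemma 13.** For large $t$, every calm block satisfies
$$\mathbb P(U_i\mid\mathcal F_i)\ge t^{-1+\epsilon/2}\qquad\text{or}\qquad\mathbb P(V_i\mid\mathcal F_i)\ge t^{-\beta+2\kappa}.$$

*Proof.* Condition on $\mathcal F_i$, and suppose that both inequalities fail. The block is a deterministic causal function of the standard Gaussian vector $\xi=(\omega_{i+1},\dots,\omega_{i+N})$. We regard the events as sets of values of $\xi$.

For a measurable set $E$, a vector $a$ and $b>0$,
$$\mathbb P(\xi+a\in E)\le e^{\|a\|^2/2+b\|a\|}\,\mathbb P(\xi\in E)+e^{-b^2/2}.\tag{20}$$
Indeed, the density ratio of $\xi+a$ to $\xi$ at a point $y$ is $e^{a^\top y-\|a\|^2/2}$. The half-space $a^\top y>\|a\|^2+b\|a\|$ has probability at most $e^{-b^2/2}$ under the shifted law.

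Take $b=(\log t)^{1/4}$. For each $w\in\mathcal W_N$, (20) gives
$$\mathbb P(\xi+rw\in U_i)\le t^{1-\epsilon+o(1)}\,t^{-1+\epsilon/2}+o(1)=o(1).$$
The event $V_{i,j}$ depends only on the first $j$ noise vectors. So if $\|w_{1:j}\|^2\le\beta$, which includes the case $j=0$, then (20) applied to those coordinates gives
$$\mathbb P(\xi+rw\in V_{i,j})\le t^{\beta(1-\epsilon)+o(1)}\,t^{-\beta+2\kappa}+o(1)=o(1).$$
Also $\mathbb P(\|\xi\|>\epsilon r)=o(1)$. The number of these events does not depend on $t$. Hence, for large $t$, there is a single value of $\xi$ that avoids all of them.

Fix this $\xi$, and define an $\alpha$-strategy on $\mathcal W_N$ by
$$\pi_j(w_{1:j})=r^{-1}\,v_{i+j}(\xi+rw)\,\mathbf 1\{\|w_{1:j}\|^2>\beta\}.$$
It is well defined because the controller is causal.

Under the noise $\xi+rw$, the difference $x_{i+j}-ry_j(\pi,w)$ is the response of the optimal loop to three inputs: the initial state $x_i$, the noise $\xi$, and the omitted moves. Each omitted move has $\Psi$-norm at most $1$. By (5), the difference has norm at most
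$$\sqrt p\,\epsilon r+\sqrt\lambda\,\epsilon r+2p\le3p\epsilon r.$$
Since $\xi+rw\notin U_i$ for every $w$, the payoff of $\pi$ is at most $\gamma/\sqrt{1-\epsilon}+3p\epsilon$. This contradicts (19). ∎

*Proof of Theorem 5.* For adapted indicators $\chi_i$ with conditional means $\rho_i$, we have $\mathbb E[e^{-\chi_i}\mid\mathcal F_i]\le e^{-\rho_i/2}$. So $\exp\sum_i(\rho_i/2-\chi_i)$ is a supermartingale, and
$$\sum_i\chi_i\ge\tfrac12\sum_i\rho_i-z\tag{21}$$
except with probability $e^{-z}$.

Take $z=t^{3\kappa/2}$. Apply (21) to the events $U_i$ and to the events $V_i$. Apply Lemma 9(c) and 9(a) to the last two sums of (17), respectively. The total failure probability is at most $5e^{-z}\le e^{-t^\kappa}$ for large $t$.

Suppose that none of these bounds fails, and that the event in the theorem occurs. Then $\sum_{j\le t}\|x_j\|^2\le(J_*+1)t$, so only $O(t/\log t)$ blocks are not calm. Hence one of the two alternatives of Lemma 13 holds for at least $t/(4N)$ blocks.

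If it is the first, (21) shows that at least $t^{\epsilon/2}/(8N)-z>0$ of the events $U_i$ occur. This contradicts the bound on $\mathcal X(t)$.

If it is the second, (21) gives
$$\sum_{j\le t}\|v_j\|_\Psi^2\ge t^{\alpha+2\kappa}/(8N)-z.$$
Since $\mu_j=x_{j+1}-\omega_{j+1}$, the bounds on the peak and on $\sum_j\|\omega_{j+1}\|_P^2$ give $\sum_{j\le t}\|P\mu_j\|^2=O(t\log t)$. So the last two sums in (17) are $O(\sqrt{tz\log t})=o(t^{\alpha+\kappa})$. Also $\|x_{t+1}\|_P^2=O(\log t)$. Then (17) gives $\mathcal R(t)>t^{\alpha+\kappa}$, which is again a contradiction. ∎

## Appendix G. Supporting Analysis of the Warm-up Phase

*Proof of Theorem 8.* Consider the warm-up policy run forever. The covariance of $(x_t,u_t)$ is dominated by its stationary value. By Lemma 9(a), with probability at least $1-\delta/4$, for all $t$,
$$\|x_t\|^2\le c(x_t,u_t)\le CJ_0\log(t/\delta),\qquad\|g_t\|^2\le Cm\log(t/\delta).\tag{22}$$
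Note that $d\le J_0$ and $p\le J_0$.

**Accuracy.** In the regressors $(x_t,g_t)$, the least-squares error is $E=(\Delta_A+\Delta_BK_0,\ (1+\|K_0\|)\Delta_B)$, and $\|(\Delta_A,\Delta_B)\|\le2\|E\|$. Apply Lemma 9(c) with $z=\log(4/\delta)$. With probability at least $1-\delta/4$, we have $\|(\Delta_A,\Delta_B)\|\le\varepsilon_T$ whenever $Z^\top Z\succeq I$.

The stopping rule implies $Z^\top Z\succeq I$. At stopping, Lemma 10 applies with the estimate as the nominal plant and gives $p\le2\|\hat P\|$. Hence (8) holds.

**Duration.** For $t\ge2$, the row $(x_t,g_t)$ is a predictable vector plus the standard Gaussian vector $(\omega_t,g_t)$. Apply Lemma 9(b)–(d) together with (22). Outside a further event of probability $\delta/2$, every dyadic $T\ge Cd\log(TJ_0/\delta)$ satisfies $Z^\top Z\succeq TI/4$, and therefore $\varepsilon_T^2\le Cd\log(TJ_0/\delta)/T$.

Once $\varepsilon_T^{-2}\ge C_0d^2(4p)^6$, Lemma 10 shows that the estimate is stabilizable with $\|\hat P\|\le2p$, so the algorithm stops. This happens by time $Cd^3p^6\log(J_0/\delta)$.

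**The whole run.** By (22), the warm-up costs at most $CJ_0d^3p^6\log^2(J_0/\delta)$. The main phase starts with $\|x_1\|^2\le CJ_0\log(J_0/\delta)$, and hence with $\tau_0\le Cd^3p^5\log(J_0/\delta)$. The noise after the stopping time is independent of the warm-up. Theorem 4 and Corollary 6, applied conditionally, finish the proof. ∎

## Appendix H. Evaluation of the Peak Constants

**The oracle peak.** Lemma 9(a) with $z=(1+\epsilon)\log t$ and Borel–Cantelli give the upper bound $\sqrt\lambda$.

For the lower bound, let $q$ be a unit top eigenvector of $\Sigma$. Given the past at time $i$, the variable $q^\top x^*_{i+N}$ is Gaussian with a variance $\lambda_N$ that tends to $\lambda$ as $N\to\infty$. For large $t$, its modulus exceeds $\sqrt{2(1-\epsilon)\lambda_N\log t}$ with conditional probability at least $t^{-1+\epsilon/2}$. The probability that this happens in none of $\lfloor t/N\rfloor$ consecutive blocks is summable in $t$. Now let $N\to\infty$ and $\epsilon\to0$.

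*Proof of Proposition 7.* Elementary calculus gives
$$\phi(\alpha)=\max_{0\le h\le1-\alpha}\Big(\sqrt{h(\lambda-1)}+\sqrt{1-h}\Big).$$

**Part 1.** Every strategy vanishes along a prefix with $\|w_{1:N-1}\|^2=h\le1-\alpha$. Over such prefixes, the maximum of $\|Ly_{N-1}\|^2$ is $h\|\sum_{l=1}^{N-1}L^lL^{l\top}\|$, which tends to $h(\lambda-1)$. Choose $w_N$ of norm $\sqrt{1-h}$, aligned with $Ly_{N-1}$. This gives $\Gamma\ge\phi$.

Taking $h=1-\alpha$ gives $\phi^2\ge(1-\alpha)(\lambda-1)+\alpha\ge(1-\alpha)\lambda$. The zero strategy gives $\Gamma\le\sqrt\lambda$.

**Part 2.** Here $\operatorname{range}L\subseteq\operatorname{range}B$. So we may choose $B\pi_j=-Ly_j$ whenever $h=\|w_{1:j}\|^2>1-\alpha$, and then $\|y_{j+1}\|\le1\le\phi$. If $h\le1-\alpha$, no move has been made yet, so $\|y_{j+1}\|\le\sqrt{h(\lambda-1)}+\sqrt{1-h}\le\phi$.

**Part 3.** If $\alpha\lambda\le1$, part 1 gives $\Gamma=\sqrt\lambda$. Otherwise put $h_*=1-1/\lambda$, and fix $h$ with $\max\{1-\alpha,h_*^2\}<h<h_*$. Write $y_j^0=y_j(0,w)$, and use the strategy
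$$\pi_j=-\epsilon\,B^\top Ly_j^0\,\mathbf 1\{\|w_{1:j}\|^2>h\}.$$
Then $y_j=y_j^0+\epsilon z_j$, where $\|z_j\|\le c_1$ for a constant $c_1$ independent of $\epsilon,N,j,w$.

Define $\mathcal Tu=\sum_{l\ge0}L^lu_l$ on square-summable sequences. Then $y_j^0=\mathcal Tu$ for $u=(w_j,\dots,w_1,0,\dots)$, and $\mathcal T\mathcal T^*=\Sigma$. The maximizers of $\|\mathcal Tu\|$ on the unit ball are the sequences $u^q=(L^{l\top}q/\sqrt\lambda)_{l\ge0}$, where $q$ is a unit top eigenvector of $\Sigma$. Since $\mathcal T$ has finite rank, every near-maximizer is close to some $u^q$.

From $\lambda-1=q^\top L\Sigma L^\top q\le\lambda\|L^\top q\|^2$ we obtain
$$\sum_{l\ge1}\|u_l^q\|^2=h_*>h,\qquad\sum_{l\ge2}\|u_l^q\|^2\le h_*^2<h.$$
So for $u$ near $u^q$, the indicator in the strategy equals one at step $j-1$ and zero before it. Hence $z_j=-BB^\top(\mathcal Tu-u_0)$.

At $u=u^q$, the inner product of this vector with $\mathcal Tu$ is $-(\lambda-1)\|B^\top q\|^2$. By compactness, this is negative and bounded away from zero uniformly in $q$. Therefore there are $c_2,c_3>0$, independent of $N,j,w$, such that $\|y_j^0\|\ge\sqrt\lambda-c_2$ implies $\langle y_j^0,z_j\rangle\le-c_3$. It follows that
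$$\|y_j\|^2\le\max\Big\{\lambda-2c_3\epsilon+c_1^2\epsilon^2,\ \big(\sqrt\lambda-c_2+c_1\epsilon\big)^2\Big\}.$$
For small $\epsilon$, the right side is below $\lambda$ and does not depend on $N$. ∎
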